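\documentclass[aps,preprint,amsmath]{revtex4}
\usepackage{amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Maximum entropy growth and the price of projectivity\\ in sparse networks with a given degree distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A projective network model can be grown node by node, and an exchangeable one gives equal probabilities to isomorphic networks. A model with constant positive average degree cannot be both. Here we quantify this conflict over all projective processes whose degree distribution and average degree converge to a prescribed law $p$ and to its finite, positive mean. First, we find the maximum entropy of such a process, including the term linear in the network size $N$, for every $p$. Whenever that term is finite the maximum is attained, and every process attaining it asymptotically follows one preferential attachment rule determined by $p$. Second, we prove that the relative entropy per node between any such process and the closest exchangeable ensemble has upper limit at least $c(p)>0$. Third, for $p_k\propto k^{-\gamma}$, $k\geq1$, we prove that the best constant $c(p)$ is asymptotic to $2\pi^2(\gamma-2)^2/\ln^2(\gamma-2)$ as $\gamma\downarrow2$.
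\end{abstract}

\maketitle

\section{Introduction}

Statistical inference on networks needs null models, and the standard null model is the ensemble of maximum entropy with the observed degrees \cite{Bianconi}. This ensemble is exchangeable, but in the sparse regime it is not projective: its predictions for a small sample disagree with its predictions for a large one. Growing models \cite{BA,KRL} are projective, but they are defined by a postulated mechanism and they are not exchangeable.

The conflict cannot be removed, because in a projective and exchangeable model the probability of a link is the same for all pairs and all sizes. Several works therefore change the symmetry \cite{CaronFox,CraneDempsey} or order the nodes by a latent coordinate \cite{KO,HLK}. Kartun-Giles, Krioukov, Gleeson, Moreno and Bianconi \cite{source} proposed a compromise instead. They keep projectivity and sparseness, and use entropy to show that one particular growing model is close to one particular exchangeable ensemble. Their proposal raises two questions. Which projective model is the least biased for a given degree distribution? And how close to exchangeable can any projective model be?

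Here we answer the first question for every degree distribution $p$ of finite, positive mean (Theorem~\ref{th1}). The competing processes may have arbitrary hidden variables, geometry and memory. The maximum entropy is the value of an explicit convex problem for the law $q$ of the degree that a node has on arrival. When this value is finite, every optimal process is asymptotically a preferential attachment process. If the support of $p$ is an interval, the average degree exceeds twice the minimum degree, and $\sum_kp_kk\ln k<\infty$, then a node of degree $k$ attracts links at a rate proportional to
\[
(k+1)\,q_{k+1}/q_k .
\]
Thus preferential attachment, in general nonlinear, is the projective counterpart of the configuration model.

For the second question we show that the least relative entropy per node to an exchangeable ensemble is positive for each such $p$ (Theorem~\ref{th2}). For pure power laws we find its exact asymptotics as the exponent decreases to $2$ (Theorem~\ref{th3}). The lower bound holds for all processes, and a new model with hidden variables matches it.

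The paper is organized as follows. Sec.~\ref{terms} defines the quantities to be optimized, and Sec.~\ref{earlier} reviews what is known about them. Sec.~\ref{maxent} solves the maximum entropy problem. Sec.~\ref{impasse} bounds the distance from exchangeability, and Sec.~\ref{power} treats power laws. Sec.~\ref{concl} concludes.

\section{Statistical setting}\label{terms}

We write $[N]=\{1,\dots,N\}$, $H$ for entropy and $D$ for relative entropy. We use the data processing and Pinsker inequalities \cite{CT}, and the Donsker--Varadhan formula \cite{DV}
\begin{equation}\label{DV}
D(\nu\|\nu')=\sup\Big\{\int g\,d\nu:\ g\text{ bounded},\ \int e^g\,d\nu'=1\Big\}.
\end{equation}

\subsection{Projectivity and sparseness}

A {\it network process} is a random simple graph on $\{1,2,\dots\}$. Let $G_N$ be the subgraph induced on $[N]$ and $P_N$ its law. The families $(P_N)$ obtained in this way are exactly those that are projective under removal of the last nodes. Let $L_N$ be the number of links of $G_N$ and $n_k(N)$ its number of nodes of degree $k$.

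Throughout, $p$ is a law on $\{0,1,\dots\}$ with mean $2m\in(0,\infty)$. The class $\cP(p)$ consists of all processes with
\[
\E|n_k(N)/N-p_k|\to0\quad\text{for every }k,\qquad \E|L_N/N-m|\to0 .
\]
For such a process the degrees are uniformly integrable, since
\begin{equation}\label{tail}
\frac1N\,\E\sum_{k>K}k\,n_k(N)\to\cT(K):=\sum_{k>K}kp_k .
\end{equation}

\subsection{Entropy}

Let $S_N=H(P_N)$. Each link can contribute $\ln N$ to the leading order of $S_N$. As in \cite{BC} we subtract this contribution, and define
\[
\sigma(p)=\sup_{\cP(p)}\ \limsup_{N\to\infty}\frac{S_N-\E L_N\ln N}{N}.
\]
The corresponding constant for the configuration model \cite{BenderCanfield,BC} is
\[
\sigma_0(p)=m\ln(2m)-m-\sum_kp_k\ln(k!\,p_k).
\]

\subsection{Distance from exchangeability}

Let $\bar P_N$ be the law of $G_N$ after a uniformly random relabelling, and put
\[
I_N=D(P_N\|\bar P_N)=H(\bar P_N)-S_N .
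\]
For exchangeable $Q$, the function $\ln(\bar P_N/Q)$ is invariant under relabelling, so $D(P_N\|Q)=I_N+D(\bar P_N\|Q)$. Hence $I_N$ is the relative entropy to the closest exchangeable ensemble. It is also the information that the shuffled network carries about the order of arrival. The {\it price of projectivity} is
\[
c(p)=\inf_{\cP(p)}\ \limsup_{N\to\infty}I_N/N .
\]
The condition on $L_N$ matters here. A growing star has $I_N=\ln N$, but half of its link ends are invisible in its limiting degree distribution.

\section{Earlier sparse models from the perspective of information theory}\label{earlier}

In the model of \cite{source}, node $i$ has a hidden variable $\theta_i$ and sends a Poisson number of links, of mean $\theta_i$, to older nodes chosen in proportion to their hidden variables. Conditionally on these variables, its entropy is found there to be smaller than that of an uncorrelated ensemble by $(1-\ln2)\langle\theta\rangle N$. No optimality is claimed. The hypersoft configuration model was shown in \cite{HLK} to maximize the entropy at order $N\ln N$, and to be projective for exponent $3$ when its nodes are suitably ordered.

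The work closest to Theorem~\ref{th1} is that of Zhao, Halu, Severini and Bianconi \cite{Zhao}. They compute the entropy rate of growing trees and compare it with that of static trees having the same degree distribution; see also \cite{Bialas}. In a growing tree every node arrives with degree one, so $q$ is fixed and the convex problem below does not arise. The relation between $q$, the attachment rule and $p$ is the classical rate equation \cite{KRL}, which Ghoshal and Newman \cite{GN} used to design networks with prescribed degrees. For linear preferential attachment with at least three links per node, \L uczak, Magner and Szpankowski \cite{LMS} estimate the labelled and unlabelled entropies. Their bounds give $I_N=O(N\ln\ln N)$. Paton et al.\ \cite{Paton} compare labelled and unlabelled entropies in other sparse models.

\section{Maximum entropy network process}\label{maxent}

Call a law $q$ on $\{0,1,\dots\}$ {\it admissible} if it has mean $m$ and
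\[
a_k:=\sum_{j>k}(p_j-q_j)\geq0\qquad(k\geq0).
\]
With $a_{-1}=0$ we then have
\begin{equation}\label{balance}
p_k=q_k+a_{k-1}-a_k,\qquad\sum_ka_k=m .
\end{equation}
One should think of $a_k$ as the flow of nodes from degree $k$ to degree $k+1$. Let $\pi_m$ be the Poisson law of mean $m$, and define
\[
J(q)=D(q\|\pi_m)+m\,D(a/m\,\|\,p)\in[0,\infty].
\]
The admissible set is convex and contains $(p+\delta_0)/2$. It is compact under pointwise convergence, because the tails of $q$ are dominated by those of $p$. The functional $J$ is lower semicontinuous, and strictly convex where finite. So it has a minimizer, which is unique if the minimum is finite.

The {\it attachment rule} of $q$ is the following. The new node draws $\kappa$ from $q$. Then, $\kappa$ times independently, it chooses a degree $k$ with probability $a_k/m$ and links to a uniformly chosen node of that degree, if there is one. Repeated links are merged. In a network with degree distribution $p$, this is preferential attachment with weight $a_k/p_k$.

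Finally, if $p_k>0$, let $b(k)$ be the least $j$ such that $p_j,\dots,p_k$ are all positive. Put $\bar b=\sum_kp_kb(k)$. When the support of $p$ is an interval, $\bar b$ is the minimum degree.

\begin{theorem}\label{th1}
Let $p$ have mean $2m\in(0,\infty)$.
\begin{itemize}
\item[(i)] $\sigma(p)=-m\ln m-\min_qJ(q)$, where the minimum is over admissible $q$.
\item[(ii)] Suppose $\sigma(p)>-\infty$, and let $q$ be the minimizer. Some process in $\cP(p)$ satisfies $(S_N-\E L_N\ln N)/N\to\sigma(p)$. For any such process, let $d_t$ be the total variation distance between the conditional law of $G_{t+1}$ given $G_t$ and the attachment rule of $q$. Then $N^{-1}\sum_{t<N}\E d_t\to0$.
\item[(iii)] If $\bar b>m$, then $\sigma(p)=-\infty$. If $\bar b=m$ and $\sigma(p)>-\infty$, then $q$ is the law of $b(k)$ under $p$. If $\bar b<m$ and $\sum_kp_kk\ln k<\infty$, then $\sigma(p)>-\infty$, the laws $q$ and $p$ have the same support, and for some $\lambda>0$
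\begin{equation}\label{robbins}
\frac{a_k}{p_k}=\lambda\,\frac{(k+1)q_{k+1}}{q_k}\qquad\text{whenever }p_k>0 .
\end{equation}
\end{itemize}
\end{theorem}

For example, the Barab\'asi--Albert distribution $p_k=2m(m+1)/[k(k+1)(k+2)]$, $k\geq m$, has $\bar b=m$. Here $q=\delta_m$, $J(q)<\infty$ and $a_k/p_k=k/2$. So maximum entropy forces linear preferential attachment. The ratio in Eq.~(\ref{robbins}) is the one in Robbins' empirical Bayes formula \cite{Robbins}.

In the proof, $B_{t+1}\subseteq[t]$ denotes the set of older neighbours of node $t+1$. For any process in $\cP(p)$, summation by parts gives
\begin{equation}\label{parts}
\sum_{t<N}\E|B_{t+1}|\ln t=\E L_N\ln N-mN+o(N).
\end{equation}

\subsection{The model}\label{modelA}

Fix an admissible $q$ with $J(q)<\infty$. In particular, $a_k>0$ implies $p_k>0$. Node $1$ makes no trials, and every later node makes an independent number $\kappa$ of trials, with law $q$. The {\it strength} of a node is its own number of trials plus the number of younger nodes linked to it. Let $n_k^*(t)$ count the nodes of strength $k$ at time $t$, and put
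\[
x_k=\max\{n_k^*(t)/t,\ p_k\}.
\]
The trials of node $t+1$ are independent. Each chooses a class $k$ with probability $a_k/m$. It then selects each node of strength $k$ with probability $1/(tx_k)$, and no node with the remaining probability. Node $t+1$ links to all the selected nodes. A trial is {\it wasted} if it selects no node, or a node already selected in the same step.

\subsection{Degree distribution}

Let $A_k^*(t)$ count the nodes that have passed from strength $k$ to $k+1$ by time $t$. We prove by induction that $A_k^*(t)/t\to a_k$ in probability, starting from $A^*_{-1}=0$.

The number of class $k$ trials is $a_kt+o(t)$ almost surely, and it bounds $A_k^*(t)$. The number of nodes born with strength $k$ is $q_kt+o(t)$. The induction hypothesis and Eq.~(\ref{balance}) therefore give $n_k^*(t)\geq p_kt-o(t)$ in probability. If $a_k=0$ there is nothing more to prove. Otherwise $p_k>0$, and the expected number of class $k$ trials wasted at step $t+1$ is at most
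\[
a_k\,\E\Big(1-\frac{n_k^*(t)}{tp_k}\Big)_++\E\min\Big\{\kappa,\frac{\kappa^2}{tp_k}\Big\}\to0 .
\]
This completes the induction, and it follows that $n_k^*(t)/t\to p_k$.

The expected waste per step in class $k$ is also at most $a_k$. By dominated convergence, the expected total waste up to time $N$ is $o(N)$. Degree and strength differ only at nodes that wasted a trial. Together with the law of large numbers for the number of trials, this shows that the process belongs to $\cP(p)$.

\subsection{Entropy of the model}

Condition on the whole past at time $t$, including the strengths. Put $M=\sum_kx_k$ and $\beta=t\ln(1+1/t)$. Then $\beta\to1$ and
\[
\E M=1+\sum_k\E\big(p_k-n_k^*(t)/t\big)_+\to1 .
\]
We compare the step with a reference step. It makes a Poisson number of trials of mean $\beta M$, chooses class $k$ with probability $x_k/M$, and selects within the class as before. In the reference step the nodes are selected independently, each with probability $1/(t+1)$. So a set $B$ has probability $e^{-\beta}t^{-|B|}$.

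The relative entropy between the two laws of the sequence of classes is
\[
\sum_kq_k\ln(k!\,q_k)+\beta M-m\ln\beta+\sum_ka_k\ln\frac{a_k}{mx_k}.
\]
Since $x_k\geq p_k$, this is at most $J(q)-m+m\ln m+\beta M-m\ln\beta$. By data processing, the same quantity bounds the relative entropy between the two laws of $B_{t+1}$, which equals $-H(B_{t+1})+\E|B_{t+1}|\ln t+\beta$. We average over the past and use that conditioning reduces entropy:
\[
H(B_{t+1}\mid G_t)\geq\E|B_{t+1}|\ln t+m-m\ln m-J(q)-o(1).
\]
Summing over $t$ and using Eq.~(\ref{parts}), we obtain
\begin{equation}\label{lower}
S_N\geq\E L_N\ln N-N\,[m\ln m+J(q)]-o(N).
\end{equation}

\subsection{Entropy of an arbitrary process}\label{arbitrary}

Take any process in $\cP(p)$. Let $Q_k(N)$ count the nodes of $G_N$ that arrived with degree $k$, and $A_k(N)$ those that have passed from degree $k$ to $k+1$. Then
\[
\sum_kkQ_k(N)=L_N,\qquad\sum_{j>k}n_j(N)=\sum_{j>k}Q_j(N)+A_k(N).
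\]
Every sequence of sizes has a subsequence along which $\E Q_k(N)/N\to q_k$ for all $k$. Degrees never decrease, so Eq.~(\ref{tail}) shows that $q$ is a probability law of mean $m$. Hence $q$ is admissible, and $\E A_k(N)/N\to a_k$. Both limits hold in $\ell^1$, because the total masses converge. We work along this subsequence.

Choose bounded $g,h$ such that $q'_k=\pi_m(k)e^{g(k)}$ and $p'_k=p_ke^{h(k)}$ are probability laws. Let $k_u$ be the degree of $u$ in $G_t$, and put
\[
Z_t=\sum_{u\leq t}e^{h(k_u)},\qquad
\rho_t(B)=q'_{|B|}\,|B|!\prod_{u\in B}\frac{e^{h(k_u)}}{Z_t}.
\]
This is the probability of obtaining $B$, without repetitions, from a $q'$-distributed number of independent draws with weights $e^{h(k_u)}$. Its total mass is at most one. Therefore
\[
\mathcal D_N:=\sum_{t<N}\E\,D\big(\Prob(B_{t+1}\in\cdot\mid G_t)\,\big\|\,\rho_t\big)\geq0 .
\]

We claim that $\E\sum_{t<N}|B_{t+1}|\,|\ln(Z_t/t)|=o(N)$. The logarithm is bounded, so the times $t\leq\epsilon N$ contribute $O(\epsilon N)$. Next, $Z_t/t\to1$ in probability, and
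\[
|Z_t-Z_{t'}|\leq C\big(|t-t'|+|L_t-L_{t'}|\big).
\]
Since $L_t$ is monotone and $L_t/t\to m$, comparison with a fine grid of times shows that $Z_t/t\to1$ uniformly on $[\epsilon N,N]$, in probability. The claim now follows from the uniform integrability of $L_N/N$.

The chain rule gives $S_N+\mathcal D_N=-\sum_{t<N}\E\ln\rho_t(B_{t+1})$. By the claim and Eq.~(\ref{parts}),
\begin{equation}\label{identity}
S_N+\mathcal D_N=\E L_N\ln N-N\Big[m\ln m+\sum_kq_kg(k)+\sum_ka_kh(k)\Big]+o(N).
\end{equation}
By Eq.~(\ref{DV}), the supremum of the two sums over $g,h$ is $J(q)$. Together with Eq.~(\ref{lower}), this proves (i) and the existence statement in (ii).

Suppose now that the process attains $\sigma(p)>-\infty$. Then every subsequential limit $q$ is the minimizer, so Eq.~(\ref{identity}) holds along all $N$. Given $\eta>0$, choose $g,h$ with
\[
J(q)-\sum_kq_kg(k)-\sum_ka_kh(k)=D(q\|q')+mD(a/m\,\|\,p')<\eta .
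\]
Then $\mathcal D_N\leq\eta N+o(N)$. Let $\tilde\rho_t\geq\rho_t$ be the law of the set drawn when repetitions are merged. By Pinsker's inequality, the conditional law of $B_{t+1}$ is on average within $\sqrt\eta+o(1)$ of $\tilde\rho_t$.

Under $\tilde\rho_t$, each draw is uniform within its degree class, and the law of the class tends to $p'$ in probability. Coupling the draws one at a time shows that the expected distance of $\tilde\rho_t$ from the attachment rule is at most
\[
d_{\rm TV}(q,q')+m\,d_{\rm TV}(a/m,p')+o(1)\leq(1+\sqrt m)\sqrt\eta+o(1).
\]
Letting $\eta\to0$ proves (ii).

\subsection{The optimal attachment rule}\label{rule}

Let $q$ be admissible, and suppose that $a_k=0$ whenever $p_k=0$. This holds if $J(q)<\infty$. For each $k$ with $p_k=0$, Eq.~(\ref{balance}) gives $q_k=a_{k-1}=0$. Summing Eq.~(\ref{balance}) then shows that $p$ and $q$ give equal mass to each maximal interval in the support of $p$. Hence $m\geq\bar b$, with equality only if $q$ is the law of $b(k)$. This proves the first two statements of (iii).

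Now let $\bar b<m$ and $\sum_kp_kk\ln k<\infty$. Sample $k$ from $p$ and, if $k\leq K$, replace it by $b(k)$ with probability $\vartheta$. For every large $K$, some $\vartheta\in(0,1)$ makes the resulting law $q^K$ have mean $m$. This law is admissible and agrees with $p$ beyond $K$. Its flow $a_k$ is positive exactly when $k<K$ and $p_kp_{k+1}>0$. So $J(q^K)<\infty$.

The function $x\ln x$ has slope $-\infty$ at zero. Mixing the minimizer with a small amount of $q^K$ therefore shows that it has $q_k>0$ whenever $p_k>0$, and $a_k>0$ whenever $p_kp_{k+1}>0$.

Raising such an $a_k$ by $\epsilon$ raises $q_k$ by $\epsilon$ and lowers $q_{k+1}$ by $\epsilon$. The only constraint on small changes of finitely many of these flows is $\sum_ka_k=m$. Hence
\[
\ln(k!\,q_k)-\ln\big((k+1)!\,q_{k+1}\big)+\ln(a_k/p_k)
\]
is the same for all $k$ with $p_kp_{k+1}>0$. This is Eq.~(\ref{robbins}). When $p_{k+1}=0$, both of its sides vanish. Theorem~\ref{th1} is proved.

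\section{The size of the impasse}\label{impasse}

The closest exchangeable ensemble need not be the configuration model, so Theorem~\ref{th1} gives only an upper bound on $c(p)$. Our lower bounds come from following the age of the oldest neighbour of a node.

\begin{theorem}\label{th2}
Let $p$ have mean $2m\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $\sigma(p)>-\infty$, then $c(p)\leq\sigma_0(p)-\sigma(p)<\infty$. If $\bar b>m$, then $c(p)=\infty$.
\item[(ii)] In all cases $c(p)>0$.
\item[(iii)] For each $\eta\in(0,1)$ there are $\delta>0$ and $\Delta_0$, independent of $p$, such that
\[
c(p)\geq\frac{2(\pi-2\eta)^2}{\ln^2\Delta}
\]
for every integer $\Delta\geq\Delta_0$ with $p_0+\cT(\Delta)<\delta$.
\end{itemize}
\end{theorem}

\subsection{When the price is finite}

Suppose $\sigma(p)>-\infty$, and take the model of Sec.~\ref{modelA} with the optimal $q$. A degree sequence with sum $2L$ has at most $(2L-1)!!/\prod_vk_v!$ realizations, and $(2L-1)!!\leq\sqrt2\,(2L/e)^L$. Let $p^N$ be the law of the degree of a uniform node. Then
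\[
H(\bar P_N)\leq NH(p^N)-N\sum_kp_k^N\ln k!+\E\big[L_N\ln(2L_N/e)\big]+1 .
\]
The laws $p^N$ converge to $p$ together with their means, so $H(p^N)\to H(p)$. Fatou's lemma handles the second term.

Since $J(q)<\infty$, the number of trials satisfies $\E\kappa\ln\kappa<\infty$. By Jensen's inequality, $(L_N/N)\ln^+(L_N/N)$ is bounded by the average of $\kappa\ln^+\kappa$ over the nodes, and so it is uniformly integrable. It follows that
\[
\limsup_N\frac{H(\bar P_N)-\E L_N\ln N}{N}\leq\sigma_0(p).
\]
This proves the first statement of (i).

Next suppose $\bar b>m$. Take any process in $\cP(p)$ and a subsequence as in Sec.~\ref{arbitrary}. By Sec.~\ref{rule}, some $k$ has $p_k=0<a_k$. Each node counted by $A_k(N)$ has degree $k$ during an interval $[t_1,t_2)$, where $t_1<t_2$ are labels in its closed neighbourhood. The total length of these intervals is at most $\sum_{t\leq N}n_k(t)$, whose mean is $o(N^2)$.

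Fix $K\geq1$ with $\cT(K)<a_k/4$, and fix $\epsilon>0$. Call a closed neighbourhood {\it tight} if all its nodes have degree at most $K$ and two of their labels differ by at most $\epsilon N$. By Eq.~(\ref{tail}), the expected number of nodes with a tight neighbourhood is eventually at least $a_kN/3$. So with probability at least $a_k/6$ there are at least $a_kN/6$ such nodes. A greedy choice then gives
\[
j=\Big\lfloor\frac{a_kN}{6(K+1)^2}\Big\rfloor
\]
disjoint tight neighbourhoods. Let $\mathcal E$ be the event that $j$ disjoint tight neighbourhoods exist.

Under a uniform labelling of any fixed graph, a union bound over centres and pairs bounds the probability of $\mathcal E$ by $2^N[4\epsilon(K+1)^2]^j$. Data processing gives $I_N\geq P_N(\mathcal E)\ln[1/\bar P_N(\mathcal E)]-\ln2$. Since $\epsilon$ is arbitrary, $I_N/N$ is unbounded. This completes (i).

\subsection{Random permutation of the younger nodes}

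\begin{lemma}\label{perm}
Let $B\subsetneq[N]$. For $v\in[N]\setminus B$, let $f_v$ be one fixed function of the set of neighbours of $v$ in $B$. Suppose that this function takes at most $j$ values and is bounded by $M$ in absolute value. Let a bar denote the average over $[N]\setminus B$. Then for all real numbers $c_v$,
\[
\E\sum_{v\notin B}c_v(f_v-\bar f)\leq I_N+j\ln(N+1)+\tfrac12\,e^{M\max|c_v|}\,\E\overline{f^2}\,\sum_{v\notin B}c_v^2 .
\]
\end{lemma}

\begin{proof}
Under $\bar P_N$, given the empirical law of $(f_v)$, all arrangements are equally likely. This is the law of independent samples from the empirical law, conditioned to reproduce it. The conditioning event has probability at least $(N+1)^{-j}$ \cite[Theorem 11.1.4]{CT}. For one independent sample,
\[
\ln\E e^{c(f-\bar f)}\leq\tfrac12c^2e^{M|c|}\,\overline{f^2}.
\]
So the exponential of
\[
\sum_vc_v(f_v-\bar f)-j\ln(N+1)-\tfrac12e^{M\max|c_v|}\,\overline{f^2}\sum_vc_v^2
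\]
has mean at most one under $\bar P_N$. Apply Eq.~(\ref{DV}).
\end{proof}

For the rest of this section, consider a process in $\cP(p)$ such that, for some $w\in(0,1)$,
\begin{equation}\label{budget}
I_N\leq2w^2N\qquad\text{for all large }N.
\end{equation}
Let $F(n,N)$ be the expected fraction of the nodes in $(n,N]$ that have a neighbour in $[n]$.

\begin{lemma}\label{old}
For all large $n$ and all $N\geq2n$,
\[
F(n,N)\geq1-p_0-12w^{2/3}-18w\ln(N/n).
\]
\end{lemma}

\begin{proof}
Let $f_v$ indicate that $v$ has a neighbour in $B$. Let $U,U'\subseteq[N]\setminus B$ have at least $\vartheta N$ elements each. We claim that, for large $N$, the expected averages of $f$ over $U$ and $U'$ differ by at most $6w/\sqrt\vartheta$. This is trivial if $w>\sqrt\vartheta$. Otherwise apply Lemma~\ref{perm} with
\[
c_v=\pm w\sqrt\vartheta\,N\Big(\frac{1_U(v)}{|U|}-\frac{1_{U'}(v)}{|U'|}\Big).
\]
Here $\sum c_v=0$, $|c_v|\leq1$ and $\sum c_v^2\leq2w^2N$. The right side of the lemma is at most $(3+e)w^2N$, which proves the claim.

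First use the claim at size $2n$. Take for $U$ a uniform subset of $[n]$ of size $\lceil w^{2/3}n\rceil$, independent of the graph, and put $B=[n]\setminus U$ and $U'=(n,2n]$. A node of $U$ that is not isolated in $G_n$ has a neighbour in $B$ with probability at least $1-2w^{2/3}$. With $\vartheta=w^{2/3}/2$ we get
\[
F(n,2n)\geq1-p_0-(2+6\sqrt2)\,w^{2/3}-o(1).
\]

Next let $2n\leq n'\leq n''\leq2n'$. Use the claim at size $n''$ with $B=[n]$, $U=(n,n']$, $U'=(n,n'']$ and $\vartheta=1/4$. It gives $|F(n,n')-F(n,n'')|\leq12w$. At most $\log_2(N/n)$ such steps lead from $2n$ to $N$.
\end{proof}

To prove Theorem~\ref{th2}(ii), put $\nu=1-p_0>0$. Choose $\Delta\geq1$ with $\cT(\Delta)<\nu/4$, and let $n=\lfloor\nu N/(8\Delta)\rfloor$. By Eq.~(\ref{tail}), the expected total degree of $[n]$ in $G_N$ is at most $n\Delta+N\cT(\Delta)+o(N)$. So $F(n,N)<\nu/2$ for large $N$, and Lemma~\ref{old} gives
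\[
\nu/2\leq12w^{2/3}+18w\ln(8\Delta/\nu).
\]
This bounds $w$ away from zero in terms of $p$ alone.

\subsection{The age of the oldest neighbour}

Let $u(v)$ be the least label of a neighbour of $v$ in the infinite graph, with $u(v)=\infty$ if there is none. For real $\tau$ put $x=e^\tau$, $N=\lfloor x\rfloor$ and
\[
R_\tau(v)=w\,\big(\tau-\lceil\ln u(v)\rceil\big)_+ .
\]
Write $R_\tau$ for the value at a uniform node of $[N]$. For a function $f$, define
\[
\mathcal C_\tau(f)=\frac1x\,\E\sum_{v\leq N}y_v\,f(R_\tau(v)),\qquad y_v=\ln(x/v)-1 .
\]

\begin{lemma}\label{cov}
Let $|f|\leq M$, and let $f$ be constant on $[0,r]$. If $w\leq1/e$ and $2w\ln(1/w)\leq r$, then for all large $\tau$,
\[
|\mathcal C_\tau(f)|\leq w\big[1+\E f(R_\tau)^2\big]+C_M\,w^2\ln(1/w).
\]
\end{lemma}

\begin{proof}
Take $B=[\lfloor w^2x\rfloor]$. If $u(v)\notin B$, then $R_\tau(v)\leq2w\ln(1/w)\leq r$. So $f(R_\tau(v))$ is determined by the neighbours of $v$ in $B$, and it takes at most $\tau+3$ values.

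Comparison with integrals gives
\[
\sum_{v\leq N}y_v=o(x),\qquad\sum_{v\leq N}y_v^2=x+o(x),\qquad\sum_{v\in B}|y_v|\leq Cxw^2\ln(1/w).
\]
Outside $B$ we have $|y_v|\leq2\ln(1/w)$. Also $\E\overline{f^2}\leq\E f(R_\tau)^2+C_Mw^2$. Lemma~\ref{perm} with $c_v=\pm2wy_v$ now yields
\[
2wx\,|\mathcal C_\tau(f)|\leq2w^2x+2w^2x\,\E f(R_\tau)^2+C_Mxw^3\ln(1/w)+o(x).
\]
Divide by $2wx$.
\end{proof}

We can now prove Theorem~\ref{th2}(iii). Put $w=(\pi-2\eta)/\ln\Delta$ and $\ell=\pi-\eta$. If $c(p)<2w^2$, some process in $\cP(p)$ satisfies Eq.~(\ref{budget}). We show that $R_\tau$ is essentially confined to $[0,\ell]$, and that this interval is too short.

If $R_\tau(v)>\ell$, then $u(v)<xe^{-\eta/w}/\Delta$. Counting the links of these early nodes gives
\begin{equation}\label{right}
\Prob(R_\tau>\ell)\leq e^{-\eta/w}+\cT(\Delta)+o(1).
\end{equation}
For $r>0$ put $n=\lfloor xe^{-2r/w-1}\rfloor$. If $u(v)\leq n$, then $R_\tau(v)>2r$. So Lemma~\ref{old} gives
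\begin{equation}\label{left}
\Prob(R_\tau\leq2r)\leq p_0+36r+12w^{2/3}+18w+e^{-2r/w}+o(1).
\end{equation}

Choose $\omega>1$ with $\omega\ell<\pi$. Extend $\phi_0(y)=\omega\tan(\omega(y-\ell/2))$ from $[0,\ell]$ to a smooth bounded function with bounded derivative. Let $\chi$ be smooth, with $\chi=0$ on $[0,r]$, $\chi(y)=y$ for $y\geq2r$, and $0\leq\chi'\leq3$. Then $\phi=\phi_0\circ\chi$ satisfies
\[
\phi'-\phi^2=\omega^2\ \text{ on }[2r,\ell],\qquad\phi'-\phi^2\geq-C_\eta\ \text{ on }[0,\infty),
\]
where $C_\eta$ does not depend on $r$.

Consider
\[
\Phi(\tau)=\frac1x\,\E\sum_{v\leq x}\ln(x/v)\,\phi(R_\tau(v)).
\]
This function is bounded and piecewise smooth. It is continuous, because each new term enters with weight zero. Lemma~\ref{cov}, applied to $\phi$ and to $\phi'$, gives for large $\tau$
\begin{align*}
\Phi'(\tau)&=-\mathcal C_\tau(\phi)+w\,\mathcal C_\tau(\phi')+w\,(N/x)\,\E\phi'(R_\tau)\\
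&\geq w\Big[\E(\phi'-\phi^2)(R_\tau)-1-C_\phi\,w\ln(1/w)\Big].
\end{align*}
Choose first $r$ and $\delta$ small, and then $\Delta_0$ large, all depending only on $\eta$. By Eqs.~(\ref{right}) and (\ref{left}), the bracket eventually exceeds $(\omega^2-1)/2$. Then $\Phi$ is unbounded, a contradiction. Theorem~\ref{th2} is proved.

The tangent is, up to a factor, the score of the squared sine density, which has the least Fisher information among densities on an interval \cite{Huber}. This classical extremal problem suggested both the test function and the model below.

\section{Power-law model with hidden variables}\label{power}

Let $p^\gamma_k=k^{-\gamma}/\zeta(\gamma)$ for $k\geq1$, with $\gamma>2$. Here $\bar b=1$. By Theorems~\ref{th1} and \ref{th2}, the price is finite when $\zeta(\gamma-1)>2\zeta(\gamma)$ and infinite when $\zeta(\gamma-1)<2\zeta(\gamma)$. The transition is at $\gamma\approx2.48$.

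\begin{theorem}\label{th3}
As $\gamma\downarrow2$,
\[
c(p^\gamma)=\big(2\pi^2+o(1)\big)\frac{(\gamma-2)^2}{\ln^2(\gamma-2)} .
\]
\end{theorem}

For comparison, take hidden variables equal to half the degrees, as in the tests of \cite{source}. The entropy difference per node computed there is then $(1-\ln2)m$, which diverges like $1/(\gamma-2)$.

Write $\alpha=\gamma-2$, $p=p^\gamma$ and $T_*=\alpha^{-1}\ln(1/\alpha)$. Fix $\eta\in(0,1)$. For $\Delta=\lceil e^{(1+\eta)T_*}\rceil$ we have $\cT(\Delta)\leq\Delta^{-\alpha}/\alpha\leq\alpha^\eta$. The lower bound follows from Theorem~\ref{th2}(iii), on letting $\alpha\to0$ and then $\eta\to0$. It remains to construct a process that matches it.

\subsection{The model}

Put $T=(1-\eta)T_*$, $\delta=\alpha^3$ and $\beta=\alpha/(1+\alpha)$. Define two densities on $[0,\infty)$ by
\[
g_1(s)=\frac2T\sin^2\Big(\frac{\pi s}{T}\Big)1_{[0,T]}(s),\qquad g_2(s)=\beta e^{-\beta s}.
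\]
The nodes receive the following hidden variables, independently of one another.
\begin{itemize}
\item[1)] A role, a number of draws $\kappa_v\geq1$, and a class $i_v\in\{1,2\}$ to follow. The roles are hub of class $1$ and hub of class $2$, each with probability $\delta$, and ordinary. Hubs have $\kappa_v=1$. The joint law does not depend on $v$. It is chosen below so that $\E[\kappa_v;\,i_v=i]=m_i$, where $m_1=\ln^2(1/\alpha)$ and $m_2=m-m_1$.
\item[2)] A position $X_v=\ln v-\xi_v$. Given the variables in 1), $\xi_v$ has density $g_{i_v}$.
\item[3)] For a hub, an independent exponential weight $\theta_v$ of mean one, and an independent position $Y_v$, uniform on $[\ln v+1,\ln v+2]$.
\end{itemize}
Divide the half line into cells $[\sqrt j,\sqrt{j+1})$, $j\geq0$. Node $v$ makes $\kappa_v$ independent draws among the hubs $u$ of class $i_v$ whose position $Y_u$ lies in the cell of $X_v$, with probabilities proportional to $\theta_u$. It links to the hubs drawn. If $X_v<0$ or there is no such hub, it does nothing. Cells have length at most one, so every eligible hub is older than $v$. This defines a network process.

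Class $1$ will be followed by almost all the nodes. Class $2$ carries the remaining links, so that the degree distribution is exactly $p$.

\subsection{Degree distribution}

Fix $\alpha$ and $s>0$, and let $N\to\infty$. The cell containing $\ln N-s$ has width $\epsilon$ of order $1/\ln N$. Put $\delta'=(e^{-1}-e^{-2})\delta$. The number of class $i$ hubs in the cell, and their total weight, are both asymptotic in probability to $\delta'\epsilon Ne^{-s}$. The number of draws that they receive from $[N]$ is asymptotic in probability to
\[
m_i\,\epsilon Ne^{-s}\int_0^se^tg_i(t)\,dt .
\]
Indeed, the numbers of hubs and of followers are sums of independent indicators with diverging means. Their weights and numbers of draws are independent samples from fixed laws of finite mean.

So a class $i$ hub of weight $\theta$ at this position receives an asymptotically Poisson number of draws, with mean $\theta\Lambda_i(s)$, where
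\[
\Lambda_i(s)=\frac{m_i}{\delta'}\int_0^se^tg_i(t)\,dt .
\]
Hubs at a fixed $s<0$ eventually receive none. Averaging over $\theta$, the limiting probability that a uniform node is a class $i$ hub drawn $k\geq1$ times is
\begin{equation}\label{h}
h_i(k)=\delta'\int_0^\infty e^{-s}\frac{\Lambda_i(s)^k}{(1+\Lambda_i(s))^{k+1}}\,ds .
\end{equation}
Put $h_i(0)=\delta-\sum_{k\geq1}h_i(k)$. Fubini's theorem gives $\sum_kkh_i(k)=m_i$. Note that $h_i$ depends on the law in 1) only through the prescribed numbers $\delta$ and $m_i$.

\begin{lemma}\label{fit}
For small $\alpha$, $h_1(k)+h_2(k)\leq p_{k+1}$ for all $k\geq0$.
\end{lemma}

\begin{proof}
We have $\Lambda_2(s)=K_2(e^{s/(1+\alpha)}-1)$, with $K_2=\alpha m_2/\delta'$. The image of $\delta'e^{-s}ds$ under $\Lambda_2$ has density at most $(1+\alpha)\,\alpha m_2K_2^\alpha\,y^{-\gamma}$. As $\alpha\to0$ we have $\alpha m_2\to1/(2\zeta(2))$ and $K_2^\alpha\to1$. So, uniformly in $k\geq2$,
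\[
h_2(k)\leq\frac{1+o(1)}{2\zeta(2)}\,\frac{\Gamma(\gamma)\Gamma(k+1-\gamma)}{\Gamma(k+1)} .
\]
Hence there is an absolute constant $k_0\geq4$ such that $h_2(k)\leq\frac23p_{k+1}$ for all $k\geq k_0$ and all small $\alpha$.

Next, $\Lambda_1(s)\leq K_1e^{\min(s,T)}$, with $K_1=2m_1/(\delta'T)\leq\alpha^{-3}$. The set $\{\Lambda_1>y\}$ has mass at most $\delta'K_1/y$ under $\delta'e^{-s}ds$, and it is empty for $y\geq K_1e^T$. Its mass is therefore at most $Ky^{-1-\alpha}$, where
\[
K=\delta'K_1(K_1e^T)^\alpha=O\big(\alpha^\eta\ln(1/\alpha)\big).
\]
For $k\geq2$ this gives
\[
\sum_{j\geq k}h_1(j)\leq K\int_0^\infty y^{-1-\alpha}\frac{k\,y^{k-1}}{(1+y)^{k+1}}\,dy\leq CKk^{-1-\alpha}.
\]
By Eq.~(\ref{h}), $h_1$ is nonincreasing on $k\geq1$. So $h_1(k)\leq C'Kk^{-\gamma}\leq\frac13p_{k+1}$ for $k\geq k_0$ and small $\alpha$.

For $k<k_0$, use $h_1(k)+h_2(k)\leq2\delta$.
\end{proof}

We now choose the law in 1). A node is ordinary with $\kappa_v=k\geq1$ with probability
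\[
p_k-h_1(k-1)-h_2(k-1).
\]
These numbers are nonnegative by Lemma~\ref{fit}, and they sum to $1-2\delta$. They give
\[
\E\kappa_v=2\delta+2m-(m_1+m_2+2\delta)=m .
\]
Nodes with $\kappa_v$ below a threshold $k_*$ follow class $1$, and those above it follow class $2$. We choose $k_*$, and randomize at $k_*$, so that $\E[\kappa_v;\,i_v=1]=m_1$. Since $m_1\leq2\delta+\sum_{k\leq k_*}1/k$, we have $k_*\geq e^{m_1-2}$. Hence
\begin{equation}\label{rare}
\Prob(i_v=2)\leq m/k_*=O(\alpha^3).
\end{equation}

By construction, the number of draws made or received by a uniform node converges in law to $p$. These numbers are asymptotically independent for two uniform nodes. Indeed, their hidden variables are independent, and if both are hubs they lie in different cells with probability tending to one.

The number of hubs available to a uniform node diverges in probability, so each of its draws fails or is repeated with vanishing probability. Since $\E\kappa_v<\infty$, the expected number of such draws is $o(N)$. Therefore the process belongs to $\cP(p)$.

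\subsection{Distance of the model from exchangeability}

Let $V$ be uniform on $[N]$, and let $z_v$ collect the hidden variables of node $v$. The linking rule, with loops discarded, is defined for every sequence $(z_1,\dots,z_N)$ and commutes with relabelling. Applied to independent copies of $z_V$, it gives an exchangeable ensemble. By data processing,
\[
I_N\leq\sum_{v\leq N}D\big(\text{law of }z_v\,\|\,\text{law of }z_V\big)=N\,I(V;z_V),
\]
where $I(\cdot\,;\cdot)$ is the mutual information.

Put $W=\ln(N/V)$. Then $\Prob(W>y)\leq e^{-y}$ and $\Var W\to1$. For an independent offset $\xi$ with density $g$, write $\iota(g)=I(W;W+\xi)$. Only the two positions depend on $V$, and they are conditionally independent given $V$ and the other hidden variables. So
\begin{equation}\label{split}
I(V;z_V)\leq\iota(g_1)+\Prob(i_v=2)\,\iota(g_2)+2\delta\,\iota(1_{[0,1]}).
\end{equation}
The Gaussian bound on differential entropy gives
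\[
\iota(g)\leq\tfrac12\ln\big[2\pi e(\Var W+\Var\xi)\big]+\int g\ln g .
\]
This is bounded by an absolute constant for $g_2$ and for the uniform density. By Eq.~(\ref{rare}), the last two terms of Eq.~(\ref{split}) are $O(\alpha^3)$.

\begin{lemma}\label{fisher}
As $T\to\infty$, uniformly in $N$, $\ \iota(g_1)\leq2\pi^2T^{-2}\Var W+O(T^{-5/2})$.
\end{lemma}

\begin{proof}
Let $\psi=\sqrt{g_1}$, extended by zero, and let $f_s=\psi(s-W)$. Then $\iota(g_1)=\int_0^\infty\Ent(f_s^2)\,ds$, where $\Ent(Y)=\E Y\ln Y-\E Y\ln\E Y$.

For $y\geq0$ and $a>0$, comparison of second derivatives in $y$ gives
\[
y^2\ln(y^2/a^2)-y^2+a^2\leq2(y-a)^2+\frac{2(y-a)_+^3}{3a}.
\]
For every $a$, the mean of the left side at $y=f_s$ is at least $\Ent(f_s^2)$. Put $d_s=\|f_s-\E f_s\|_3$ and take $a=\max\{\E f_s,d_s\}$. We obtain
\begin{equation}\label{ent}
\Ent(f_s^2)\leq2\Var f_s+3d_s^2\min\{1,\ d_s/\E f_s\},
\end{equation}
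where the last term is read as zero if $d_s=0$.

The first term is controlled by
\[
\int\Var f_s\,ds\leq\E\int\big[\psi(s-W)-\psi(s-\E W)\big]^2ds\leq\Var W\int\psi'^2=\frac{\pi^2}{T^2}\Var W .
\]
The function $\psi$ has Lipschitz constant $O(T^{-3/2})$, so $d_s=O(T^{-3/2})$. On $[\sqrt T,T-\sqrt T]$, the mean $\E f_s$ is at least a constant multiple of $1/T$. This range contributes $O(T^{-5/2})$ to the integral of the last term in Eq.~(\ref{ent}). The rest of $[0,T]$ has length $2\sqrt T$ and also contributes $O(T^{-5/2})$.

For $s>T$ we have $f_s\leq CT^{-3/2}(W-s+T)_+$. Hence $d_s\leq CT^{-3/2}e^{-(s-T)/3}$, and this range contributes $O(T^{-3})$.
\end{proof}

Since $\alpha^3=o(T^{-2})$, Eq.~(\ref{split}) and Lemma~\ref{fisher} give
\[
c(p^\gamma)\leq\frac{2\pi^2+o(1)}{(1-\eta)^2\,T_*^2}\qquad(\alpha\to0).
\]
Letting $\eta\to0$ completes the proof of Theorem~\ref{th3}.

\section{Conclusions}\label{concl}

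We have optimized over all projective processes whose degree distribution and average degree converge to a given law and to its finite, positive mean. The maximum entropy is given by an explicit convex problem. When its value is finite, the least biased process is asymptotically unique, and it grows by preferential attachment. Under the same constraint, the least relative entropy per node from exchangeability is always positive. For pure power laws it is asymptotic to $2\pi^2(\gamma-2)^2/\ln^2(\gamma-2)$ as $\gamma\downarrow2$.

We have not found the exact value of $c(p)$ for a fixed $p$ at which it is finite. It also remains open to find the maximum entropy process when degree correlations are prescribed together with the degrees.

\end{document}
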